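\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{cpf}{\begin{proof}[Proof of Claim]\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\M}{\bs{M}}
\DeclareMathOperator{\ocp}{ocp}

\title{Minimal forbidden subhypergraphs for total $\Delta$-modularity\\ can contain exponentially large grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incidence matrix of a graph is totally $\Delta$-modular exactly when the graph has at most $\log_2\Delta$ vertex-disjoint odd cycles.
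Caoduro, Neuwohner, and Paat listed the forbidden subhypergraphs for laminar hypergraphs and $\Delta=1$.
They raised the problem for larger $\Delta$, already for hyperedges of size at most three.
All of these forbidden structures have incidence graphs of treewidth at most three.
We show that, for all $t\ge 1$ and $\Delta\ge 1500(\log_2 t+5)$, some minimal forbidden hypergraph with hyperedges of size at most three contains a subdivided $t\times t$ grid.
Thus any exact list must have members of treewidth $2^{\Omega(\Delta)}$.
The same holds for hypergraphs whose hyperedges of size at least three are pairwise disjoint.
The proof turns unique solutions of disjoint paths problems into unique largest subdeterminants.
It relies on a new family of vital linkages of exponential treewidth in which all but nine paths are interchangeable.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}
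%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For an integer matrix $\bs{A}$, let $\Delta(\bs{A})$ be the largest absolute value of a subdeterminant of $\bs{A}$.
The matrix is {\it totally $\Delta$-modular} if $\Delta(\bs{A})\le\Delta$, and {\it totally unimodular (TU)} if this holds with $\Delta=1$.
It is conjectured that integer programs with totally $\Delta$-modular constraint matrices can be solved in polynomial time for fixed $\Delta$.
Progress on this conjecture has come from knowing which structures such matrices avoid.
We ask how complicated the minimal structures of this kind can be for incidence matrices of hypergraphs.

A {\it hypergraph} $G$ has a finite vertex set $V(G)$ and a finite multiset $E(G)$ of non-empty subsets of $V(G)$, called hyperedges.
Its {\it incidence matrix} $\M(G)$ has a row for each vertex and a column for each hyperedge.
A {\it partial subhypergraph} is obtained by keeping a set $U$ of vertices and some of the hyperedges, intersecting those hyperedges with $U$, and discarding empty intersections.
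This amounts to passing to a submatrix of $\M(G)$.
We say that $G$ {\it contains} $H$ if $H$ is isomorphic to a partial subhypergraph of $G$.

For graphs, odd cycles account for all subdeterminants.
Let $\ocp(G)$ be the maximum number of vertex-disjoint odd cycles in $G$.

\begin{theorem}[Grossman, Kulkarni, and Schochetman~\cite{GKS}]\label{thm:GKS}
Every graph $G$ satisfies $\Delta(\M(G))=2^{\ocp(G)}$.
\end{theorem}

A hypergraph is {\it disjoint} if its hyperedges of size at least $4$ are pairwise disjoint, and {\it laminar} if they form a laminar family.
Extending a theorem of Berge~\cite{Berge} on hyperedges of size at most $3$, Caoduro, Neuwohner, and Paat settled the case $\Delta=1$ for both classes.

\begin{theorem}[Caoduro, Neuwohner, and Paat~\cite{CNP}]\label{thm:CNP}
For a laminar hypergraph $G$, the matrix $\M(G)$ fails to be TU exactly when $G$ contains an odd cycle, a tree house, or an avocado.
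\end{theorem}

We do not need the exact definitions of the last two structures.
A tree house is a certain tree with one added hyperedge, and an avocado is a certain forest with two added hyperedges.
As a next step, the authors of~\cite{CNP} propose to characterize disjoint hypergraphs with bounded subdeterminants, and they point out that this is open even when no hyperedge has more than three vertices.
An analogue of Theorems~\ref{thm:GKS} and~\ref{thm:CNP} would have to describe the following objects.

\begin{definition}\label{def:obstruction}
A hypergraph $G$ is a {\bf $\Delta$-obstruction} if $\M(G)$ is not totally $\Delta$-modular, but all of its proper submatrices are.
\end{definition}

The {\it treewidth} of a hypergraph will mean the treewidth of its bipartite vertex--hyperedge incidence graph.
By Theorem~\ref{thm:GKS}, every $\Delta$-obstruction that is a graph has treewidth $2$, whatever the value of $\Delta$.
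By Theorem~\ref{thm:CNP}, every laminar $1$-obstruction has treewidth at most $3$.
Our main result shows that the two theorems have no common generalization of this kind.
The {\it subdivided $t\times t$ grid} is the $t\times t$ grid with every edge subdivided once.

\begin{theorem}\label{thm:main}
Let $t\ge 1$ and $\Delta\ge 1500(\log_2 t+5)$ be integers.
There is a $\Delta$-obstruction $G$ such that
\begin{enumerate}[(i),leftmargin=*]
\item every hyperedge has size $2$ or $3$ and contains at most one vertex of degree greater than~$2$;
\item $G$ contains the subdivided $t\times t$ grid;
\item $\M(G)$ becomes TU when ten suitable rows are deleted.
\end{enumerate}
\end{theorem}

A grid is bipartite, so its own incidence matrix is TU.
The content of the theorem is the minimality of $G$.
The grid is exponentially large in $\Delta$, and yet deleting any one of its edges lowers the largest subdeterminant.
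We have not optimized the constants.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Consequences for hypergraphs with bounded subdeterminants}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem~\ref{thm:GKS} is the starting point of the algorithm of Fiorini et al.~\cite{FJWY} for totally $\Delta$-modular integer programs with two non-zero entries per row or column.
Kober~\cite{Kober} allows a constant number of exceptional rows and columns.
Disjoint hypergraphs were proposed in~\cite{CNP} as a further setting for this approach.
They extend graphs in two ways, by small hyperedges that may overlap and by large hyperedges that may not.
Either extension alone produces wide obstructions.

\begin{corollary}\label{cor:width}
For every integer $\Delta\ge 7500$, each of the following classes contains a $\Delta$-obstruction of treewidth at least $\lfloor 2^{\Delta/1500-5}\rfloor$:
\begin{enumerate}[(a),leftmargin=*]
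\item hypergraphs whose hyperedges have size at most $3$;
\item hypergraphs whose hyperedges of size at least $3$ are pairwise disjoint.
\end{enumerate}
\end{corollary}

An example in~\cite{CNP} shows that counting disjoint odd cycles and tree houses does not determine $\Delta(\M(G))$.
One might try to repair Theorem~\ref{thm:GKS} by packing further structures.
If these have bounded treewidth, then their subdeterminants do not determine $\Delta(\M(G))$ even up to a constant factor, in the following sense.

\begin{corollary}\label{cor:approx}
For all $w,C\ge 1$, there is a hypergraph $G$ with hyperedges of size at most $3$ such that $\Delta(\M(G))>C\cdot\Delta(\M(H))$ for every partial subhypergraph $H$ of treewidth at most $w$.
\end{corollary}

These results limit characterizations, not algorithms.
They also leave room for coarse structure theorems that only distinguish $\Delta$ from a much larger function of $\Delta$.
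Forbidden configurations for general matrices with bounded subdeterminants are studied in~\cite{OW,PSWX}.
We know of no earlier lower bound on the width of $\Delta$-obstructions in the classes above.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Connections to vital linkages}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A family of $c$ vertex-disjoint paths is a {\it vital linkage} if it covers all vertices and no other such family joins the same pairs of ends.
Robertson and Seymour~\cite{RS} proved that a graph with a vital linkage has treewidth bounded in terms of $c$; see Cavallaro et al.~\cite{CGKTW} for recent quantitative bounds.
Adler and Krause~\cite{AK} constructed examples of treewidth at least $2^c-1$.
For $c=2$, Mayhew, Whittle, and van Zwam~\cite{MWZ} described all vital linkages.
They noted that the resulting graphs arise in Truemper's work~\cite{Truemper} on minimally non-TU matrices, and this connection suggested our approach.

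We convert vital linkages into obstructions in Lemma~\ref{lem:embed}.
There, each prescribed pair of terminals doubles the determinant, so treewidth of order $2^c$ would give only a bound that is linear in $\Delta$.
However, paths that may join {\it any} source of a set to {\it any} sink of another set contribute additively.
We therefore construct, in Lemma~\ref{lem:linkage}, vital linkages of exponential treewidth with one such class of interchangeable paths and only nine prescribed pairs.

Three ingredients come from earlier work.
Nested edges around terminals are the device used by Adler and Krause~\cite{AK}.
Recording disjoint paths in the plane by words in a free group goes back to Schrijver~\cite{Sch94}.
Reading the subdeterminants of a TU matrix with a few extra rows as weights of circuits is the viewpoint of Aprile et al.~\cite{Aprile}.

Sections~\ref{sec:prelim} and~\ref{sec:linkages} fix notation.
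Section~\ref{sec:main} derives our results from the two lemmas, which are proved in Sections~\ref{sec:embed} and~\ref{sec:construct}.
Section~\ref{sec:future} lists open questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We write $[n]\coloneqq\{1,\dots,n\}$ and $\varphi\coloneqq(1+\sqrt5)/2$.
The submatrix of $\bs{A}$ with rows $R$ and columns $F$ is $\bs{A}[R,F]$.
The empty matrix counts as a submatrix and has determinant $1$.
Treewidth does not increase under taking minors, and the $t\times t$ grid has treewidth $t$ for $t\ge2$.

In a digraph, the words {\it cycle}, {\it tree}, {\it degree}, and {\it connected} refer to the underlying undirected multigraph.
The {\it cycle rank} is the number of arcs, minus the number of vertices, plus the number of components.
The {\it incidence vector} of an arc has entry $1$ at its head and $-1$ at its tail.
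We use two standard facts; see~\cite[Chapter~19]{Sch86}.
\begin{enumerate}[label={\it (F\arabic*)},leftmargin=*]
\item\label{F1} Delete one row from the incidence matrix of a digraph.
The result has full row rank if and only if the digraph is connected.
In that case, the columns of any spanning tree have determinant $\pm1$.
\item\label{F2} The signed incidence vectors of the fundamental cycles of a spanning tree form a TU matrix.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linkages and words}\label{sec:linkages}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Linkages with interchangeable paths}

\begin{definition}\label{def:instance}
An {\bf instance} is a tuple $(H,(S_i,T_i)_{i\in[c]})$, where $H$ is a graph of maximum degree at most $3$, and $S_1,T_1,\dots,S_c,T_c$ are pairwise disjoint non-empty sets of vertices of degree $1$ with $|S_i|=|T_i|$.
Vertices in the sets $S_i$ are {\bf sources}, vertices in the sets $T_i$ are {\bf sinks}, and both are {\bf terminals}.

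A {\bf linkage} is a union of vertex-disjoint paths consisting, for each $i\in[c]$, of $|S_i|$ paths from $S_i$ to $T_i$.
The instance is {\bf vital} if it has exactly one linkage $L$, and $V(L)=V(H)$.
The edges outside $L$ are then called {\bf rungs}.
\end{definition}

A linkage may pair $S_i$ with $T_i$ in any way, so uniqueness here is stronger than uniqueness for one fixed pairing.
By the degree conditions, the rungs of a vital instance form a matching that avoids the terminals.
We denote by $H^\circ$ the graph obtained from $H$ by contracting all rungs.

\subsection{Words and non-crossing matchings}

A word is {\it reduced} if no two consecutive letters are equal.
Repeatedly cancelling two equal consecutive letters turns any word $w$ into a unique reduced word $\langle w\rangle$.
We write $w\equiv w'$ if $\langle w\rangle=\langle w'\rangle$; this is equality in a free product of groups of order two.
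The empty word is $1$, the length of $w$ is $|w|$, and the reversal of $w$ is $w^{-1}$.
We call $w$ {\it trivial} if $w\equiv1$.

Triviality is preserved by cyclic shifts, so it makes sense for cyclic words.
It is also preserved when we erase all occurrences of a letter, or replace all occurrences of one letter by another.

\begin{observation}\label{obs:matching}
A cyclic word is trivial if and only if its positions have a non-crossing perfect matching that pairs equal letters.
In such a matching, the word strictly between two paired positions is trivial.
Moreover, no two positions of a reduced block of consecutive letters are paired.
\end{observation}
\begin{proof}
A sequence of cancellations defines such a matching.
Conversely, the positions between two paired positions are matched among themselves, and they can be cancelled from the inside out.
If two positions of a block are paired, then an innermost such pair consists of two equal consecutive letters.
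\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A proof of Theorem~\ref{thm:main}}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The first lemma passes from linkages to hypergraphs.
We prove it in Section~\ref{sec:embed}.

\begin{lemma}\label{lem:embed}
Let $(H,(S_i,T_i)_{i\in[c]})$ be a vital instance with $|S_i|=1$ for all $i\ge2$, and let $k\ge\max\{4,|S_1|+1\}$ be an integer.
There is a hypergraph $G$ with the following properties:
\begin{enumerate}[label={\it (G\arabic*)},leftmargin=*]
\item\label{G1} Every hyperedge has size $2$ or $3$ and contains at most one vertex of degree greater than~$2$.
\item\label{G2} $G$ contains the graph obtained from $H^\circ$ by subdividing every edge once.
\item\label{G3} $\M(G)$ becomes TU when $c$ suitable rows are deleted.
\item\label{G4} $\M(G)$ is square, and $|\det\M(G)|=2^{c-1}k$.
\item\label{G5} Every proper square submatrix of $\M(G)$ has absolute determinant at most $2^{c-1}(k-1)$.
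\end{enumerate}
\end{lemma}

The second lemma supplies instances in which $c$ is constant.
We prove it in Section~\ref{sec:construct}.

\begin{lemma}\label{lem:linkage}
Let $m$ and $t$ be positive integers with $2t\le\varphi^{3m-2}$.
There is a vital instance $(H,(S_i,T_i)_{i\in[10]})$ with $|S_1|=6m$ and $|S_2|=\dots=|S_{10}|=1$ such that $H^\circ$ has the $t\times t$ grid as a subgraph.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $m\coloneqq\lfloor\Delta/3072\rfloor\ge2$ and $k\coloneqq\lfloor\Delta/512\rfloor+1\ge 6m+1$.
As $\log_2\varphi>1024/1500$ and $\varphi^5<16$, we have
\[
\varphi^{3m-2}\ \ge\ \varphi^{\Delta/1024-5}\ \ge\ 2^{\Delta/1500-4}\ \ge\ 2t.
\]
Apply Lemma~\ref{lem:embed} with $c=10$ to the instance from Lemma~\ref{lem:linkage}.
Since $512(k-1)\le\Delta<512k$, Properties~\ref{G4} and~\ref{G5} show that $G$ is a $\Delta$-obstruction.
Properties~\ref{G1}--\ref{G3} give (i)--(iii).
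\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
Take $G$ from Theorem~\ref{thm:main} with $t=\lfloor2^{\Delta/1500-5}\rfloor$.
Its incidence graph has the $t\times t$ grid as a minor, which proves (a).
The hypergraph with incidence matrix $\M(G)^\top$ is also a $\Delta$-obstruction, and it has the same incidence graph.
By (i), its hyperedges of size at least $3$ are pairwise disjoint.
This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Choose $\Delta$ and a $\Delta$-obstruction $G_0$ of treewidth greater than $w$ from Corollary~\ref{cor:width}(a).
Let $G$ consist of $r$ disjoint copies of $G_0$, so that $\Delta(\M(G))\ge(\Delta+1)^r$.
A partial subhypergraph $H$ of treewidth at most $w$ includes no copy in full.
Every non-zero subdeterminant of a block-diagonal matrix is, up to sign, a product of subdeterminants of the blocks.
Hence $\Delta(\M(H))\le\Delta^r$.
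Now choose $r$ with $(1+1/\Delta)^r>C$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A proof of Lemma~\ref{lem:embed}}\label{sec:embed}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $L$ be the unique linkage.
Set $k_1\coloneqq k$ and $k_i\coloneqq2$ for $i\ge2$, and let $D\coloneqq\prod_{i\in[c]}k_i=2^{c-1}k$.
For each $i$, we chain the $S_i$-$T_i$-paths of $L$ into one cycle with $k_i$ marked arcs.
Subdeterminants will count marked arcs on cycles, and only these $c$ cycles will achieve the value $D$.

\subsection{The construction of $G$}

We first build a digraph $\Gamma$.
Direct the paths of $L$ from sources to sinks, and subdivide each of their arcs once.
Direct each rung arbitrarily.
The head of a rung is a {\it child}, and its tail is the {\it parent} of that child.
Add a new vertex $\rho$.

Fix $i\in[c]$, and let $P_1,\dots,P_\ell$ be the subdivided $S_i$-$T_i$-paths, where $\ell=|S_i|<k_i$.
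Add the following directed paths, called {\it connectors}, using new internal vertices:
\begin{itemize}[leftmargin=*]
\item a single marked arc from $\rho$ to the start of $P_1$;
\item for $j\in[\ell-1]$, a path of length $2$ from the end of $P_j$ to the start of $P_{j+1}$, whose second arc is marked;
\item a path of length $2(k_i-\ell)$ from the end of $P_\ell$ to $\rho$, whose second, fourth, sixth, \dots\ arcs are marked.
\end{itemize}
These connectors and $P_1,\dots,P_\ell$ form a directed cycle $Q_i$.
Let $W_i$ be its set of marked arcs.
Then $|W_i|=k_i$, every connector has a marked arc, and both arcs of $Q_i$ at $\rho$ are marked.
The cycles $Q_1,\dots,Q_c$ pairwise meet only in $\rho$, and their union $Q$ covers all vertices.

Assign signs $\sigma(v)\in\{\pm1\}$ alternately along each path $Q_i-\rho$, starting with $+1$.
All vertices of $H$ receive sign $+1$.
The tail of a marked arc is $\rho$ or has sign $-1$, and its head is $\rho$ or has sign $+1$.

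Finally, for each vertex $v\ne\rho$ that is not a child, add a new unmarked arc, called a {\it spoke}.
It is $(\rho,v)$ if $\sigma(v)=1$, and $(v,\rho)$ otherwise.
This completes $\Gamma$.
For $v\ne\rho$, let $e_v$ be the rung entering $v$ if $v$ is a child, and the spoke at $v$ otherwise.
The arcs $e_v$ form a spanning tree of $\Gamma$.

The hypergraph $G$ has vertex set $(V(\Gamma)\setminus\{\rho\})\cup\{\alpha_1,\dots,\alpha_c\}$, where the $\alpha_i$ are new.
It has one hyperedge $h_e$ for each arc $e$ of $Q$, consisting of
\begin{itemize}[leftmargin=*]
\item the ends of $e$ other than $\rho$,
\item the parent of any end of $e$ that is a child, and
\item the vertex $\alpha_i$, if $e\in W_i$.
\end{itemize}
We index the columns of $\M(G)$ by the arcs of $Q$.
There are $|V(\Gamma)|-1+c$ of them, so $\M(G)$ is square.

No end of a marked arc lies on a rung.
An unmarked arc of $Q$ avoids $\rho$, and its end of sign $-1$ lies on no rung.
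Only parents and the vertices $\alpha_i$ can have degree greater than $2$ in $G$.
These three facts give~\ref{G1}.
For~\ref{G2}, keep the hyperedges of the subdivided paths of $L$, and keep all vertices of these paths except the children.

\subsection{Subdeterminants as weights of cycles}

Fix a square submatrix $\M(G)[R,F]$, and set $J\coloneqq\{i\in[c]:\alpha_i\in R\}$.
Let $\Gamma'$ be the spanning subdigraph of $\Gamma$ with arc set
\[
F\cup\{e_v: v\in V(\Gamma)\setminus(R\cup\{\rho\})\}.
\]
It has $|V(\Gamma)|-1+|J|$ arcs.
If $\Gamma'$ is connected, fix a spanning tree of $\Gamma'$, and let $\bs{Z}$ be the matrix whose columns are the signed incidence vectors of the $|J|$ fundamental cycles.
Let $\bs{z}_e$ be the row of $\bs{Z}$ for the arc $e$, with $\bs{z}_e\coloneqq\bs{0}$ if $e$ is not in $\Gamma'$.
Let $\bs{Y}$ be the square matrix with rows
\[
\bs{y}_i\coloneqq\sum_{e\in W_i}\bs{z}_e\qquad(i\in J).
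\]

\begin{claim}\label{claim:formula}
If $\Gamma'$ is disconnected, then $\det\M(G)[R,F]=0$.
Otherwise,
\begin{equation}\label{eq:formula}
|\det\M(G)[R,F]|=|\det\bs{Y}|\le\prod_{i\in J}\big|\{e\in W_i: e\text{ lies on a cycle of }\Gamma'\}\big|.
\end{equation}
\end{claim}
\begin{cpf}
Let $\bs{\chi}_v\in\mathbb{Z}^{V(G)}$ be the unit vector of $v$, and set $\bs{\chi}_\rho\coloneqq\bs{0}$.
For an arc $e=(v,w)$ of $\Gamma$, let $\bs{a}_e\coloneqq\bs{\chi}_w-\bs{\chi}_v+\bs{\chi}_{\alpha_i}$ if $e\in W_i$, and $\bs{a}_e\coloneqq\bs{\chi}_w-\bs{\chi}_v$ if $e$ is unmarked.
Set $\bs{b}_v\coloneqq\bs{a}_{e_v}$ for $v\in V(\Gamma)\setminus\{\rho\}$, and $\bs{b}_{\alpha_i}\coloneqq\bs{\chi}_{\alpha_i}$.
By~\ref{F1}, the matrix $\bs{B}$ with columns $(\bs{b}_v)_{v\in V(G)}$ has determinant $\pm1$.

If $v\in V(\Gamma)\setminus\{\rho\}$ is not a child, then $\bs{b}_v=\sigma(v)\bs{\chi}_v$.
If $v$ is a child with parent $p$, then $\bs{b}_v+\bs{b}_p=\bs{\chi}_v=\sigma(v)\bs{\chi}_v$.
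Our choice of signs therefore gives
\[
\sum_{v\in h_e}\bs{b}_v=\pm\bs{a}_e\qquad\text{for every arc $e$ of $Q$},
\]
with a plus sign when $e$ is marked.

Up to sign, $\det\M(G)[R,F]$ is the determinant of the full columns of $\M(G)$ indexed by $F$ together with the vectors $\bs{\chi}_v$ for $v\in V(G)\setminus R$.
Multiplying by $\bs{B}$ turns these columns into $\pm\bs{a}_e$ for $e\in F$ and $\bs{b}_v$ for $v\in V(G)\setminus R$.
Expand along the unit columns $\bs{b}_{\alpha_i}$ with $i\notin J$.
Up to column signs, what remains is the incidence matrix of $\Gamma'$ without the row of $\rho$, extended by one row for each $i\in J$ that indicates the arcs of $W_i$.

If $\Gamma'$ is disconnected, then this matrix is singular by~\ref{F1}.
Otherwise, replace each non-tree column by the signed sum of the columns of its fundamental cycle.
The result is block triangular.
One diagonal block belongs to the spanning tree and has determinant $\pm1$, and the other is $\bs{Y}$.
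This proves the equality in~\eqref{eq:formula}.

By multilinearity, $\det\bs{Y}$ is the sum of $\det(\bs{z}_{e(i)})_{i\in J}$ over all choices of one arc $e(i)\in W_i$ for each $i\in J$.
Each term is $0$ or $\pm1$ by~\ref{F2}.
It is $0$ if some $e(i)$ lies on no cycle of $\Gamma'$.
This proves the inequality.
\end{cpf}

The case $J=\emptyset$ gives~\ref{G3}.
For the whole matrix $\M(G)$, we have $\Gamma'=Q$, and $\bs{Y}$ is diagonal with entries $k_1,\dots,k_c$, up to the order and signs of its columns.
This gives~\ref{G4}.

\subsection{Only the whole matrix has a large determinant}

To prove~\ref{G5}, assume that
\begin{equation}\label{eq:large}
|\det\M(G)[R,F]|>2^{c-1}(k-1)=(1-1/k)D.
\end{equation}
In particular, $\Gamma'$ is connected.
We show that $F$ contains every arc of $Q$.

\begin{claim}\label{claim:bouquet}
We have $J=[c]$, and $\Gamma'$ has exactly $c$ cycles.
They pairwise meet exactly in $\rho$, they cover all marked arcs, and they use no spoke.
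\end{claim}
\begin{cpf}
If $i\notin J$, or if some arc of $W_i$ lies on no cycle of $\Gamma'$, then the product in~\eqref{eq:formula} is at most $(1-1/k_i)D\le(1-1/k)D$.
This contradicts~\eqref{eq:large}.
Thus $J=[c]$, and the union $\Theta$ of the cycles of $\Gamma'$ contains all marked arcs.

The digraph $\Theta$ has cycle rank $c$ and minimum degree at least $2$.
It contains the $2c$ marked arcs at $\rho$.
Hence the component of $\Theta$ containing $\rho$ has cycle rank
\[
1+\tfrac12\sum_v\big(d_\Theta(v)-2\big)\ \ge\ 1+\tfrac12(2c-2)=c,
\]
where $d_\Theta$ denotes degree and $v$ ranges over that component.
Any other component would have positive cycle rank.
So $\Theta$ is connected, $\rho$ is incident in $\Theta$ only with the $2c$ marked arcs, and all other vertices of $\Theta$ have degree $2$.
\end{cpf}

\begin{claim}\label{claim:forward}
The cycles of $\Gamma'$ can be numbered $C_1,\dots,C_c$ and traversed so that $C_i$ passes through every arc of $W_i$ in the forward direction.
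\end{claim}
\begin{cpf}
By Claim~\ref{claim:bouquet}, $\bs{z}_e$ is a signed unit vector for every marked arc $e$.
Thus $\bs{y}_i$ has Euclidean norm at most $k_i$.
For $i\ge2$, either $\bs{y}_i$ is twice a signed unit vector, or its norm is at most $\sqrt2$.
In the second case, Hadamard's inequality gives $|\det\bs{Y}|\le D/\sqrt2<3D/4$, which contradicts~\eqref{eq:large} because $k\ge4$.

Hence $\bs{y}_2,\dots,\bs{y}_c$ are twice signed unit vectors, and their supports are distinct because $\det\bs{Y}\ne0$.
It follows that $|\det\bs{Y}|=2^{c-1}|\mu|$, where $\mu$ is the entry of $\bs{y}_1$ in the remaining coordinate.
By~\eqref{eq:large}, we have $|\mu|=k$.
So for each $i$, the vectors $\bs{z}_e$ with $e\in W_i$ are all equal, and different values of $i$ use different coordinates.
\end{cpf}

Apart from its spoke, an internal vertex of a connector is incident only with its two connector arcs.
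As every connector has a marked arc, $C_i$ traverses all connectors of $Q_i$ completely and in the forward direction.
Each connector of $Q_i$ starts in $T_i\cup\{\rho\}$ and ends in $S_i\cup\{\rho\}$.
Therefore the parts of $C_i$ between its connectors are $|S_i|$ paths from $S_i$ to $T_i$ in the subdivision of $H$.
Taken over all $i$, these paths are vertex-disjoint, so they form a linkage.
This linkage is $L$, and thus $C_i=Q_i$ for every $i$.
Hence $F$ contains every arc of $Q$, and the submatrix is all of $\M(G)$.
This proves~\ref{G5} and Lemma~\ref{lem:embed}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A proof of Lemma~\ref{lem:linkage}}\label{sec:construct}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We call the interchangeable paths {\it red} and the nine other paths {\it blue}.
Most of $H$ is drawn in a disc, and we specify it by the cyclic word in which the paths meet the boundary.

The idea is as follows.
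There are three {\it pools} of red terminals.
In pool $i$, the red sources are separated from the red sinks by $i$ blue paths.
A {\it bridge} of type $i$ supplies an extra red sink and an extra red source, with room for at most $i$ paths between them.
There are just enough bridges, which forces those of type $i$ to serve pool $i$.
We always place the next bridge between the two pools that it does not serve.
The number of strands that must pass around it then grows like the Fibonacci numbers.

\subsection{The boundary word}

Set $n\coloneqq3m$.
For $j\in[n]$, let the {\it type} $\tau(j)\in[3]$ be congruent to $j$ modulo $3$.
We use $2n$ {\it red} letters $x_j,x'_j$ with $j\in[n]$.
We also use nine {\it blue} letters, namely the {\it fences} $f_1,f_2,f_3$ and the letters $y_{i,l}$ with $1\le l\le i\le3$.
Set $u_i\coloneqq y_{i,1}\cdots y_{i,i}$, a reduced word of length $i$.

Start with the trivial cyclic word
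\[
\Omega_0\coloneqq(f_1\,u_1\,u_1^{-1}f_1)\,(f_2\,u_2\,u_2^{-1}f_2)\,(f_3\,u_3\,u_3^{-1}f_3).
\]
The $i$-th bracket, including all letters later inserted into it, is {\it pool $i$}.
Its displayed block $u_i$ is {\it gate $i$}.
Indices of pools and gates are read modulo $3$.

For $j=1,\dots,n$, we obtain $\Omega_j$ from $\Omega_{j-1}$ as follows.
Let $i\coloneqq\tau(j)$.
Read $\Omega_{j-1}$ from the beginning of gate $i$, and write it as
\begin{equation}\label{eq:split}
\Omega_{j-1}=u_i\,B_j\,C_j,\qquad\text{where $C_j$ begins with the first letter of pool $i+2$.}
\end{equation}
Define
\begin{equation}\label{eq:step}
g_j\coloneqq\langle u_iB_j\rangle,\qquad
K_j\coloneqq g_j^{-1}\;u_i\,x'_j\,u_i^{-1}\;x_j\;g_j,\qquad
\Omega_j\coloneqq x_j\,u_i\,x'_j\,B_j\,K_j\,C_j.
\end{equation}
No cancellations are carried out in $K_j$ or $\Omega_j$.
We call the block $K_j$ {\it bridge $j$}.
It lies between pools $i+1$ and $i+2$, and no letter is ever inserted into it.

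If $\Omega_{j-1}$ is trivial, then
\begin{equation}\label{eq:BC}
u_iB_j\equiv g_j\qquad\text{and}\qquad C_j\equiv g_j^{-1}.
\end{equation}
Substituting into~\eqref{eq:step} gives $\Omega_j\equiv(x_ju_ix'_ju_i^{-1})(u_ix'_ju_i^{-1}x_j)\equiv1$.
So every $\Omega_j$ is trivial, and~\eqref{eq:BC} holds for all $j$.
By construction,
\begin{equation}\label{eq:old}
\text{every red letter of $\Omega_{j-1}$, and hence of $g_j$, has index less than $j$.}
\end{equation}
In the final word $\Omega\coloneqq\Omega_n$, pool $i$ reads
\begin{equation}\label{eq:pool}
f_i\;\;x_i\,x_{i+3}\cdots x_{i+n-3}\;\;u_i\;\;x'_{i+n-3}\cdots x'_{i+3}\,x'_i\;\;u_i^{-1}\;f_i.
\end{equation}

\begin{claim}\label{claim:growth}
We have $|g_n|\ge\varphi^{n-2}$.
\end{claim}
\begin{cpf}
Let $\|w\|$ be the number of occurrences of fences in $\langle w\rangle$.
Multiplying $w$ on either side by a letter changes $\|w\|$ by one if the letter is a fence, and not at all otherwise.

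At each stage, cut the cyclic word immediately before each of the three gates.
Let $A_i$ be the piece that begins with gate $i+1$ and ends before gate $i+2$.
In $\Omega_0$, we have $\|A_1\|=\|A_2\|=\|A_3\|=2$.

Consider step $j$ with $i=\tau(j)$, and write $A_{i+2}=u_iA'$ before the step.
The step replaces $A_{i+1}$ by $A_{i+1}x_j$, and $A_{i+2}$ by $u_ix'_jA'$.
This changes neither $\|A_{i+1}\|$ nor $\|A_{i+2}\|=\|A'\|$.
As $\Omega_j$ is trivial, the reversal of the new piece $A_i$ is equivalent to
\[
\langle A_{i+1}\rangle\;x_j\,u_i\,x'_j\;\langle A'\rangle,
\]
and this word is reduced by~\eqref{eq:old}.
Thus step $j$ replaces $\|A_i\|$ by $\delta_j\coloneqq\|A_{i+1}\|+\|A_{i+2}\|$.
The types occur in cyclic order, so $\delta_j=\delta_{j-1}+\delta_{j-2}$, where $\delta_{-1}=\delta_0=2$.
By induction, $\delta_j\ge2\varphi^j$.

Just before step $n$, with $i=\tau(n)$, we have $\|A_{i+1}\|=\delta_{n-2}$.
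The word $C_n$ consists of one fence, some red letters, and $A_{i+1}$.
By~\eqref{eq:BC}, we conclude that $|g_n|\ge\|C_n\|\ge\delta_{n-2}-1\ge\varphi^{n-2}$.
\end{cpf}

\subsection{The construction of $H$}

For each position of $\Omega$, place a vertex, called a {\it port}, on the boundary of a disc, respecting the cyclic order.
By Observation~\ref{obs:matching}, the ports have a non-crossing perfect matching that pairs equal letters.
Draw its edges as disjoint {\it chords} of the disc.

Next, consider the expression for $K_j$ in~\eqref{eq:step}.
Join each port of the block $g_j^{-1}$ to its mirror image in the block $g_j$.
Likewise, join each port of the block $u_i$ to its mirror image in the block $u_i^{-1}$.
These are the {\it outer edges}, and they are not drawn in the disc.
They too pair equal letters.

The terminals are the ports without an outer edge.
They are the ports of the pools, together with the two ports $x'_j$ and $x_j$ of each bridge $j$.
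Thus every letter is carried by exactly two terminals.
For each blue letter, these two terminals form one of the pairs $(S_i,T_i)$ with $2\le i\le10$.
The red terminals are assigned as follows:
\begin{align*}
S_1&\coloneqq\{\text{terminals $x_j$ in pools}\}\cup\{\text{terminals $x'_j$ in bridges}\},\\
T_1&\coloneqq\{\text{terminals $x_j$ in bridges}\}\cup\{\text{terminals $x'_j$ in pools}\}.
\end{align*}
We have $|S_1|=|T_1|=2n=6m$.

Finally, let $N\coloneqq|g_n|$, and let $q_1,\dots,q_N$ be the consecutive ports of the closing block $g_n$ of bridge $n$.
This block is reduced, so no chord joins two of these ports.
Subdivide the chord at $q_r$ by vertices $(r,1),\dots,(r,N)$, placed close to $q_r$ and numbered starting from $q_r$.
Whenever $r<N$ and $r+s$ is even, add a {\it cross edge} $[r,s]$ between $(r,s)$ and $(r+1,s)$.
The $N$ chords leave the boundary side by side, so the cross edges can be drawn in the disc without crossings.

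This completes $H$.
It has maximum degree $3$, and its terminals have degree $1$.
If the cross edges are removed, then all other vertices have degree $2$, and all ports in one component carry the same letter.
The components that are paths therefore join the two terminals of each letter.
They form a linkage $L$.

\subsection{The instance is vital}

Let $L'$ be an arbitrary linkage.
Name each blue path of $L'$ by the letter of its terminals.
For now, name the red paths by distinct red letters in any way.
Label each port with the name of the path containing it, or with the empty word if it is not on $L'$.
Reading the labels around the disc gives a cyclic word $\Lambda$.
Our goal is to show that $\Lambda=\Omega$ for suitable names of the red paths.

Each port has exactly one edge in the disc.
A port on $L'$ is a terminal or has degree $2$, so $L'$ uses all edges at that port.
Hence $L'$ meets the disc in disjoint port-to-port paths, which we call {\it segments}.
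They define a non-crossing perfect matching of the ports on $L'$ that pairs equal labels.
By Observation~\ref{obs:matching},
\begin{equation}\label{eq:trivial}
\text{$\Lambda$ is trivial, and so is its part strictly between the two ends of any segment.}
\end{equation}
Moreover, the two ends of an outer edge have the same label.
Thus bridge $j$ contributes to $\Lambda$ a word
\begin{equation}\label{eq:bridge}
\gamma_j^{-1}\;v_j\,\xi'_j\,v_j^{-1}\;\xi_j\;\gamma_j
\qquad\text{with}\quad|\gamma_j|\le|g_j|\quad\text{and}\quad|v_j|\le\tau(j).
\end{equation}
Here $\xi'_j$ is the red path that starts at the source of the bridge, and $\xi_j$ is the red path that ends at its sink.

\begin{claim}\label{claim:type}
Let $j\in[n]$ and $i=\tau(j)$.
Then $\xi_j$ starts in pool $i$, $\xi'_j$ ends in pool $i$, and $v_j=u_i$.
\end{claim}
\begin{cpf}
Read $\Lambda$ from the beginning of pool $1$.
For a port with a red label, take the part of $\Lambda$ before it, erase all red letters, and reduce.
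Call the result the {\it zone} of the port.

By~\eqref{eq:trivial}, the two ends of a red segment have the same zone.
By~\eqref{eq:bridge}, the word between the ends of an outer edge becomes trivial when red letters are erased.
Hence all ports on one red path have the same zone.

Every pool and every bridge also becomes trivial when red letters are erased.
So, by~\eqref{eq:pool}, the red sources of pool $a$ have zone $f_a$, and the red sinks of pool $b$ have zone $f_bu_b$.
These zones differ, so no red path has both ends in pools.
Consequently, the $n$ red sources in pools are linked to the $n$ sinks in bridges, and the $n$ sources in bridges are linked to the $n$ red sinks in pools.

Suppose that $\xi_j$ starts in pool $a(j)$ and $\xi'_j$ ends in pool $b(j)$.
Let $\bar v_j$ be $v_j$ with its red letters erased.
Comparing the zones of the two terminals in~\eqref{eq:bridge} gives $f_{a(j)}\equiv f_{b(j)}u_{b(j)}\bar v_j^{-1}$, that is,
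\[
\bar v_j\equiv f_{a(j)}\,f_{b(j)}\,u_{b(j)}.
\]
The reduced form of the right-hand side has length $b(j)$ if $a(j)=b(j)$, and length $b(j)+2$ otherwise.
Therefore
\[
b(j)\le|\langle\bar v_j\rangle|\le|v_j|\le\tau(j).
\]
Each pool has $m$ red sinks, so $\sum_jb(j)=6m=\sum_j\tau(j)$.
Thus equality holds throughout, for every $j$.
This gives $a(j)=b(j)=\tau(j)$ and $v_j=u_{\tau(j)}$.
\end{cpf}

Every red path has exactly one end in a pool.
From now on, we name the path by the letter of $\Omega$ at that end.
The pools then read the same in $\Lambda$ as in $\Omega$.
By Claim~\ref{claim:type}, there are type-preserving permutations $\pi$ and $\pi'$ of $[n]$ with $\xi_j=x_{\pi(j)}$ and $\xi'_j=x'_{\pi'(j)}$.

\begin{claim}\label{claim:paired}
We have $\pi=\pi'$.
\end{claim}
\begin{cpf}
In $\Lambda$, erase the blue letters.
Then, for each $j$, replace both $\xi_j$ and $\xi'_j$ by a new letter $z_j$.
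As $v_j$ has only blue letters, every bridge becomes trivial.
The three pools now have pairwise disjoint alphabets, so each of them is trivial by~\eqref{eq:trivial}.
Pool $i$ has become
\[
\big(z_{\pi^{-1}(i)}\cdots z_{\pi^{-1}(i+n-3)}\big)\,\big(z_{\pi'^{-1}(i+n-3)}\cdots z_{\pi'^{-1}(i)}\big).
\]
Both brackets are reduced, so each is the reversal of the other.
\end{cpf}

\begin{claim}\label{claim:induction}
For every $j\in[n]$, we have $\gamma_j=g_j$ and $\pi(j)=j$.
\end{claim}
\begin{cpf}
Assume that the claim holds for all indices less than $j$.
Then each bridge $j'<j$ reads $K_{j'}$ in $\Lambda$, and $\pi$ permutes $\{j,\dots,n\}$.
Set $i\coloneqq\tau(j)$ and $l\coloneqq\pi(j)$, so that $l\ge j$ and $\tau(l)=i$.

First, erase from $\Lambda$ all red letters of index at least $j$, except for $x_l$.
The bridges $j'>j$ become trivial, and the bridges $j'<j$ are unchanged.
The pools become those of $\Omega_{j-1}$, with $x_l$ inserted immediately before gate $i$.
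Bridge $j$ becomes equivalent to $\gamma^{-1}x_l\gamma$, where $\gamma$ is what remains of $\gamma_j$.
Reading from the letter $x_l$ in pool $i$ and using~\eqref{eq:split} and~\eqref{eq:trivial}, we obtain
\[
x_l\;u_iB_j\;\gamma^{-1}x_l\gamma\;C_j\equiv1.
\]
By~\eqref{eq:BC}, this says that
\[
\gamma^{-1}x_l\gamma\equiv g_j^{-1}x_l\,g_j.
\]
The right-hand side is reduced by~\eqref{eq:old}.
The left-hand side is no longer than the right-hand side, because $|\gamma|\le|\gamma_j|\le|g_j|$.
So the two sides are the same word, and $\gamma=\gamma_j=g_j$.

Second, suppose that $l>j$.
Starting again from $\Lambda$, replace $x'_j$ by $x_j$, and then erase all letters other than $x_j$ and $x_l$.
By Claim~\ref{claim:paired}, the middle part $v_{j'}\xi'_{j'}v_{j'}^{-1}\xi_{j'}$ of a bridge $j'\ne j$ becomes $x_jx_j$ if $\pi(j')=j$, and it becomes empty otherwise.
So all of these bridges become trivial.
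Bridge $j$ becomes the single letter $x_l$, by~\eqref{eq:old} and because $\gamma_j=g_j$.
By~\eqref{eq:pool}, pool $i$ becomes $x_jx_lx_j$, and the other pools become empty.
Now~\eqref{eq:trivial} gives $x_jx_lx_jx_l\equiv1$, which is false.
Hence $l=j$.
\end{cpf}

Claims~\ref{claim:type}--\ref{claim:induction} show that $\Lambda=\Omega$, position by position.
In particular, every port lies on $L'$.

\begin{claim}\label{claim:nocross}
The linkage $L'$ uses no cross edge.
\end{claim}
\begin{cpf}
The labels of $q_1,\dots,q_N$ form the reduced word $g_n$.
By Observation~\ref{obs:matching}, no segment joins two of these ports.
So $N$ disjoint segments lead from them to other ports.
For each $s\in[N]$, the column $\{(r,s):r\in[N]\}$ separates $q_1,\dots,q_N$ from all other ports in the part of $H$ drawn in the disc.
As the column has only $N$ vertices, they lie on $N$ different segments.
A cross edge joins two vertices of one column, so it is not in $L'$.
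\end{cpf}

Without cross edges, the path starting at each terminal is forced.
Hence $L'=L$.
As $L$ contains every port, it contains every subdivided chord, and so $V(L)=V(H)$.
Thus the instance is vital.
The linkage $L$ also contains every outer edge, so the rungs are exactly the cross edges.

It remains to find the grid.
In $H^\circ$, the contracted rung $[r,s]$ is adjacent to $[r-1,s+1]$ and to $[r+1,s+1]$ whenever these exist.
By Claim~\ref{claim:growth}, we have $N\ge\varphi^{3m-2}\ge2t$.
Let $\varepsilon\in\{0,1\}$ have the parity of $t$.
Then
\[
(a,b)\ \longmapsto\ [\,a-b+t,\ a+b-\varepsilon\,]\qquad(a,b\in[t])
\]
embeds the $t\times t$ grid into $H^\circ$.
This proves Lemma~\ref{lem:linkage}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Future directions}\label{sec:future}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We have proved a lower bound only.
Does every laminar $\Delta$-obstruction have treewidth $2^{O(\Delta)}$?
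Any upper bound in terms of $\Delta$ is likely to need substantial tools, since by Lemma~\ref{lem:embed} it would imply the theorem of Robertson and Seymour~\cite{RS} for the instances of Definition~\ref{def:instance}.
The question resembles the conjecture of Geelen, Gerards, and Whittle on the branch-width of fragile matroids; see~\cite{GH}.

In our examples, the vertex $\alpha_1$ has degree $\Theta(\Delta)$, and all other vertices have degree at most $4$.
It would be interesting to know whether exponential treewidth is possible when both the degrees and the hyperedge sizes are bounded by absolute constants.

Finally, Theorem~\ref{thm:main} says nothing about small $\Delta$.
An explicit list of the disjoint $2$-obstructions, the first case discussed in~\cite{CNP}, may still be within reach.

\end{document}
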